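# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR RIEMANNIAN BROYDEN METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Huang, Gallivan, and Absil for the Riemannian Broyden family. The theorem concerns Wolfe line searches, an isometric vector transport that satisfies the locking condition and is close to the differentiated retraction, and parameters $\phi_k\in[0,1-\delta]$ with $\delta>0$. It states that the iterates converge to a minimizer of a $C^2$ function if the steps stay in a suitable neighborhood of that minimizer on which the function is strongly retraction-convex. The proof writes the Broyden correction in terms of the gradient, which reduces the whole parameter range to a one-line estimate of the Byrd–Nocedal potential. It needs no angle estimates, bounds on the step sizes, parallel transport, or coordinates.

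**Key words.** Riemannian optimization, quasi-Newton methods, Broyden class, global convergence, Wolfe conditions

**AMS subject classifications.** 65K05, 90C48, 90C53

## 1. Introduction.

In Euclidean space, the Broyden class joins the BFGS update ($\phi=0$) to the DFP update ($\phi=1$). Powell [11] proved that BFGS with Wolfe line searches converges on smooth convex problems by comparing the trace and the determinant of the Hessian approximation. Byrd, Nocedal, and Yuan [5] extended the result to $\phi_k\in[0,1-\delta]$, and negative parameters were studied in [14, 3]. The endpoint $\phi=1$ has to be excluded: Liu et al. [10] recently showed that DFP can fail on a strongly convex $C^2$ function.

On Riemannian manifolds, Ring and Wirth [12] analyzed a BFGS method based on the differentiated retraction, and a cautious BFGS method for nonconvex problems is analyzed in [8]. The Riemannian Broyden (RBroyden) family is due to Huang, Gallivan, and Absil [9]. Their main result [9, Theorem 3.1] is convergence for $\phi_k\in[0,1-\delta]$ under strong retraction-convexity. Its proof follows [5] through a chain of ten lemmas [9, Lemmas 3.2–3.11] and imports an estimate on parallel transport from [7]. The chain relates the step, the step size, and each term in the trace of the update to the angle between the search direction and the negative gradient. It then bounds the growth of the trace and the product of the step sizes.

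We prove the same theorem, under the same hypotheses, from three short lemmas. Two observations account for the reduction. First, all the estimates can be expressed through the predicted decrease $d_k$ of the $k$th step, which tends to zero. The only nontrivial one is $\|y_k\|^2=O(d_k)$, and it follows from an identity in a single tangent space. Second, the term that distinguishes a Broyden update from BFGS should not be expanded. BFGS subtracts a multiple of the outer product of the gradient with itself. The Broyden term adds back $\phi_k$ times the same multiple of the outer product of a vector lying within $O(\sqrt{d_k})$ of the gradient. If the gradients stayed away from zero, a fixed fraction of the subtracted trace would survive, and the argument for BFGS would apply to the whole class.

The other ingredients are known. Arguing by contradiction from a lower bound on the gradients goes back to Powell [11]. The potential $\psi=\operatorname{trace}-\ln\det$ is that of Byrd and Nocedal [4], and it has been applied to the Euclidean Broyden class by Byrd, Liu, and Nocedal [3]. The closest short argument known to us is that of Ding, Jin, Yang, and Zhou [6, Lemma 2.3], which covers Euclidean BFGS only. For $\phi_k=0$, our use of $\psi$ is essentially theirs. The BFGS update is also written in terms of the gradient and $d_k$ by Xie [13]. The product form in Lemma 2.1 is classical [2], and the pullback gradients in Lemma 3.1 are those of [12]. None of these results is assumed in the proofs below.

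Section 2 recalls the algorithm and shows that its update is well defined. Section 3 proves the convergence theorem. Section 4 records a wider range of $\phi_k$ covered by the same argument, and section 5 concludes.

## 2. RBroyden family of methods.

Let $\mathcal M$ be a finite-dimensional Riemannian manifold with metric $\langle\cdot,\cdot\rangle$; see [1] for background. We write $v^\flat=\langle v,\cdot\rangle$, and a star on a linear map denotes its adjoint. A retraction is a $C^2$ map $R:\mathrm T\mathcal M\to\mathcal M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0_x)=x$ and $\mathrm DR_x(0_x)=\mathrm{id}$. Following [9], we take $R$ to be defined wherever it is used.

For $\xi\in\mathrm T_x\mathcal M$, two linear maps from $\mathrm T_x\mathcal M$ to $\mathrm T_{R_x(\xi)}\mathcal M$ are involved: the differentiated retraction $\mathcal T_{R_\xi}=\mathrm DR_x(\xi)$ and an isometric vector transport $\mathcal T_{\mathrm S_\xi}$. We use two of the conditions imposed on them in [9]. The first is the *locking condition*

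$$\mathcal T_{\mathrm S_\xi}\xi=\beta\,\mathcal T_{R_\xi}\xi,\qquad \beta=\|\xi\|/\|\mathcal T_{R_\xi}\xi\|. \tag{2.1}$$

The second is that every $\bar x\in\mathcal M$ has a neighborhood $\mathcal U$ and a constant $c_0$ with

$$\|\mathcal T_{\mathrm S_\xi}-\mathcal T_{R_\xi}\|\le c_0\|\xi\| \tag{2.2}$$

for $\xi=R_x^{-1}(x')$ and $x,x'\in\mathcal U$. These vectors $\xi$ cover a neighborhood of $0_{\bar x}$ in $\mathrm T\mathcal M$, because $\xi\mapsto(x,R_x(\xi))$ is a local diffeomorphism at $0_{\bar x}$. By a finite covering, (2.2) therefore holds with a single constant for all sufficiently short vectors based in a given compact set.

---

**Algorithm 1.** RBroyden family [9].

**Input:** $x_0\in\mathcal M$; a symmetric positive definite operator $\mathcal B_0$ on $\mathrm T_{x_0}\mathcal M$; constants $0<c_1<\frac12<c_2<1$.

For $k=0,1,\dots$, as long as $g_k:=\operatorname{grad}f(x_k)\neq0$:

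1. Choose $\alpha_k>0$ and set $\xi_k=-\alpha_k\mathcal B_k^{-1}g_k$, $x_{k+1}=R_{x_k}(\xi_k)$, and $d_k=-\langle g_k,\xi_k\rangle$. With $D_k=\mathcal T_{R_{\xi_k}}$, the step must satisfy the Wolfe conditions
$$f(x_{k+1})\le f(x_k)-c_1d_k, \tag{2.3}$$
$$\langle g_{k+1},D_k\xi_k\rangle\ge-c_2d_k. \tag{2.4}$$

2. With $S_k=\mathcal T_{\mathrm S_{\xi_k}}$ and $\beta_k=\|\xi_k\|/\|D_k\xi_k\|$, set
$$s_k=S_k\xi_k,\qquad y_k=\beta_k^{-1}g_{k+1}-S_kg_k,\qquad\tilde{\mathcal B}_k=S_k\mathcal B_kS_k^{-1}.$$

3. Choose $\phi_k$, let $v_k=y_k/\langle s_k,y_k\rangle-\tilde{\mathcal B}_ks_k/\langle s_k,\tilde{\mathcal B}_ks_k\rangle$, and set
$$\mathcal B_{k+1}=\tilde{\mathcal B}_k-\frac{\tilde{\mathcal B}_ks_k(\tilde{\mathcal B}_ks_k)^\flat}{\langle s_k,\tilde{\mathcal B}_ks_k\rangle}+\frac{y_ky_k^\flat}{\langle s_k,y_k\rangle}+\phi_k\langle s_k,\tilde{\mathcal B}_ks_k\rangle v_kv_k^\flat. \tag{2.5}$$

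---

Condition (2.4) is [9, eq. (2.2)] multiplied by $\alpha_k$. Since $S_k^*=S_k^{-1}$, the operator $\tilde{\mathcal B}_k$ is symmetric when $\mathcal B_k$ is, and has the same eigenvalues. Moreover,

$$\tilde{\mathcal B}_ks_k=-\alpha_kS_kg_k,\qquad\langle s_k,\tilde{\mathcal B}_ks_k\rangle=\alpha_kd_k. \tag{2.6}$$

Lemma 2.1 obtains positive definiteness and the determinant bound from one factorization.

**LEMMA 2.1.** *Suppose $\phi_k\ge0$ for all $k$. Then every $\mathcal B_k$ is symmetric positive definite, and*

$$\langle s_k,y_k\rangle\ge(1-c_2)d_k>0,\qquad\det\mathcal B_{k+1}\ge\frac{1-c_2}{\alpha_k}\det\mathcal B_k. \tag{2.7}$$

*Proof.* Assume inductively that $\mathcal B_k$ is symmetric positive definite. Then $d_k=\alpha_k\langle g_k,\mathcal B_k^{-1}g_k\rangle>0$. By isometry, (2.1), and (2.4),

$$\langle s_k,y_k\rangle=\langle D_k\xi_k,g_{k+1}\rangle+d_k\ge(1-c_2)d_k.$$

Drop the index $k$ and put $a=\langle s,y\rangle$, $b=\langle s,\tilde{\mathcal B}s\rangle$, and $\mathcal C=\tilde{\mathcal B}+\phi b\,vv^\flat$. Since $\phi\ge0$, the operator $\mathcal C$ is positive definite and $\det\mathcal C\ge\det\tilde{\mathcal B}$. Since $\langle v,s\rangle=0$, we have $\mathcal Cs=\tilde{\mathcal B}s$. Let $p=y/\sqrt{ab}-\mathcal Cs/b$ and $J=\mathrm{id}+ps^\flat$. Completing the square gives

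$$J\mathcal CJ^*=\mathcal C+b\Big(p+\frac{\mathcal Cs}{b}\Big)\Big(p+\frac{\mathcal Cs}{b}\Big)^\flat-\frac{\mathcal Cs(\mathcal Cs)^\flat}{b}=\mathcal B_{k+1},$$

and $\det J=1+\langle s,p\rangle=\sqrt{a/b}$. Thus $\mathcal B_{k+1}$ is symmetric positive definite with determinant $(a/b)\det\mathcal C$. Finally, $a/b\ge(1-c_2)/\alpha_k$ by (2.6). ∎

## 3. Global convergence analysis.

This section proves [9, Theorem 3.1]. As in [9], the sequences generated by Algorithm 1 are taken to be infinite. The symbol $O(\cdot)$ refers to $k\to\infty$, with constants independent of $k$.

### 3.1. Basic assumptions and definitions.

The setting is that of [9, section 3.1]. Let $x^*$ be a local minimizer of $f$, let $\tilde\Omega$ be a neighborhood of $x^*$, and let $\rho>0$. For each $x\in\tilde\Omega$, the map $R_x$ is required to be a diffeomorphism from the ball $\mathbb B(0_x,\rho)$ onto a set containing $\tilde\Omega$. The neighborhood is also star shaped: $R_{x^*}(tR_{x^*}^{-1}(x))\in\tilde\Omega$ for $x\in\tilde\Omega$ and $t\in[0,1]$. We denote by $\mathcal K$ the image under $R_{x^*}$ of the closed ball of radius $\rho$. It is a compact set containing $\tilde\Omega$.

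**ASSUMPTION 3.1.** *The function $f$ is of class $C^2$.*

**ASSUMPTION 3.2.** *For all $k$ and all $t\in[0,1]$, the point $R_{x_k}(t\xi_k)$ lies in $\tilde\Omega$.*

**ASSUMPTION 3.3.** *The function $f$ is strongly retraction-convex in $\tilde\Omega$. That is, there are constants $0<a_0<a_1$ such that $a_0\le\frac{d^2}{dt^2}f(R_x(t\eta))\le a_1$ whenever $\|\eta\|=1$ and $R_x(\tau\eta)\in\tilde\Omega$ for all $\tau\in[0,t]$.*

Assumption 3.3 is used only in the following form. If $R_x(t\xi)\in\tilde\Omega$ for all $t\in[0,1]$, then $m(t)=f(R_x(t\xi))$ satisfies $m''\ge a_0\|\xi\|^2$ on $[0,1]$, so that

$$\langle\operatorname{grad}f(x),\xi\rangle+\frac{a_0}{2}\|\xi\|^2\le f(R_x(\xi))-f(x)\le\langle\operatorname{grad}f(R_x(\xi)),\mathcal T_{R_\xi}\xi\rangle. \tag{3.1}$$

For a symmetric positive definite operator $\mathcal B$, let $\psi(\mathcal B)=\operatorname{trace}\mathcal B-\ln\det\mathcal B$. This number is positive, being the sum of $\sigma-\ln\sigma$ over the eigenvalues $\sigma$ of $\mathcal B$.

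### 3.2. Preliminary lemmas.

The first lemma contains the only estimate that compares the two vector transports.

**LEMMA 3.1.** *If Assumptions 3.1, 3.2, and 3.3 hold and $\phi_k\ge0$ for all $k$, then $d_k\to0$ and $\|y_k\|^2=O(d_k)$.*

*Proof.* The iterates lie in $\mathcal K$, where $f$ is bounded, so (2.3) gives $\sum_kd_k<\infty$. The left inequality in (3.1) and $f(x_{k+1})\le f(x_k)$ give $\|\xi_k\|^2\le2d_k/a_0$. Hence $\|\xi_k\|\to0$, and it suffices to show that $\|y_k\|=O(\|\xi_k\|)$.

The function $F_k=f\circ R_{x_k}$ on the Euclidean space $\mathrm T_{x_k}\mathcal M$ has $\nabla F_k(0)=g_k$ and $\nabla F_k(\xi_k)=D_k^*g_{k+1}$. Therefore

$$S_k^*y_k=\big[\nabla F_k(\xi_k)-\nabla F_k(0)\big]+(\beta_k^{-1}S_k-D_k)^*g_{k+1}.$$

Since $f\circ R$ is $C^2$, the Hessian of $f\circ R_x$ at $\xi$ is bounded uniformly for $x\in\mathcal K$ and $\|\xi\|$ small. The bracket is thus $O(\|\xi_k\|)$ by the mean value inequality. For the other term, $\|g_{k+1}\|$ is bounded, and

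$$|\beta_k^{-1}-1|=\frac{\big|\,\|D_k\xi_k\|-\|S_k\xi_k\|\,\big|}{\|\xi_k\|}\le\|D_k-S_k\|.$$

Hence $\|\beta_k^{-1}S_k-D_k\|\le2\|S_k-D_k\|=O(\|\xi_k\|)$ by (2.2). As $\|y_k\|=\|S_k^*y_k\|$, the claim follows. ∎

The second lemma is algebraic. It expresses the change in $\psi$ through the gradient, leaving the Broyden term as a square.

**LEMMA 3.2.** *Suppose $\phi_k\ge0$ for all $k$, and let $w_k=S_kg_k+d_ky_k/\langle s_k,y_k\rangle$. Then*

$$\psi(\mathcal B_{k+1})-\psi(\mathcal B_k)\le\frac{\|y_k\|^2}{\langle s_k,y_k\rangle}-\frac{\alpha_k}{d_k}\big(\|g_k\|^2-\phi_k\|w_k\|^2\big)+\ln\frac{\alpha_k}{1-c_2}. \tag{3.2}$$

*Proof.* By (2.6), $v_k=w_k/d_k$, and (2.5) becomes

$$\mathcal B_{k+1}=\tilde{\mathcal B}_k+\frac{y_ky_k^\flat}{\langle s_k,y_k\rangle}-\frac{\alpha_k}{d_k}\big(S_kg_k(S_kg_k)^\flat-\phi_kw_kw_k^\flat\big).$$

Take the trace and use the determinant bound in (2.7). ∎

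### 3.3. Main convergence result.

The proof shows that gradients bounded away from zero would drive the positive quantity $\psi(\mathcal B_k)$ to $-\infty$.

**THEOREM 3.1.** *Let Assumptions 3.1, 3.2, and 3.3 hold, and let $\phi_k\in[0,1-\delta]$ for all $k$, where $\delta\in(0,1]$. Then the iterates $x_k$ of Algorithm 1 converge to the minimizer $x^*$.*

*Proof.* Suppose that $\|g_k\|\ge\epsilon>0$ for all large $k$. By (2.7) and Lemma 3.1,

$$\frac{\|y_k\|^2}{\langle s_k,y_k\rangle}=O(1),\qquad\|w_k-S_kg_k\|\le\frac{\|y_k\|}{1-c_2}=O(\sqrt{d_k}). \tag{3.3}$$

Hence $\|w_k\|/\|g_k\|\to1$. Since $\phi_k\le1-\delta$, for all large $k$ we have

$$\|g_k\|^2-\phi_k\|w_k\|^2\ge\mu:=\delta\epsilon^2/2. \tag{3.4}$$

Lemma 3.2 and the inequality $\ln t\le t$ now give

$$\psi(\mathcal B_{k+1})-\psi(\mathcal B_k)\le O(1)-\frac{\mu\alpha_k}{d_k}+\ln\frac{\mu\alpha_k}{d_k}+\ln\frac{d_k}{\mu}\le O(1)+\ln\frac{d_k}{\mu}\longrightarrow-\infty. \tag{3.5}$$

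This contradicts $\psi>0$. Therefore $\liminf_k\|g_k\|=0$.

Let $z_k=R_{x^*}^{-1}(x_k)$, so that $\|z_k\|<\rho$. Because $\tilde\Omega$ is star shaped, (3.1) applies with $x=x^*$ and $\xi=z_k$. Since $\operatorname{grad}f(x^*)=0$, it yields

$$\frac{a_0}{2}\|z_k\|^2\le f(x_k)-f(x^*)\le\kappa\|g_k\|,$$

where $\kappa$ is the maximum of $\|\mathcal T_{R_z}z\|$ over $z\in\mathrm T_{x^*}\mathcal M$ with $\|z\|\le\rho$. The values $f(x_k)$ decrease, so the right inequality gives $f(x_k)\to f(x^*)$. The left inequality then gives $z_k\to0$, that is, $x_k\to x^*$. ∎

## 4. Other values of $\phi_k$.

The convergence analysis in [9] is confined to $[0,1-\delta]$. The proof above uses the lower end of this interval only to control $\mathcal C$ in Lemma 2.1, and the upper end only in (3.4). Both can be relaxed. Let

$$u_k=\langle y_k,\tilde{\mathcal B}_k^{-1}y_k\rangle\langle s_k,\tilde{\mathcal B}_ks_k\rangle/\langle s_k,y_k\rangle^2.$$

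The first condition below admits negative parameters and is the Riemannian form of the restriction used in [14, 3]. The second allows $\phi_k$ to approach 1 slowly.

**COROLLARY 4.1.** *Let Assumptions 3.1, 3.2, and 3.3 hold. Suppose that $\phi_k<1$ for all $k$ and that, for some $\nu\in(0,1]$,*

$$1+\phi_k(u_k-1)\ge\nu\quad\text{for all }k,\qquad\frac{\sqrt{d_k}}{1-\phi_k}\to0.$$

*Then $x_k\to x^*$.*

*Proof.* In the notation of Lemma 2.1, $b\langle v,\tilde{\mathcal B}^{-1}v\rangle=u-1$. Thus $\tilde{\mathcal B}^{-1/2}\mathcal C\tilde{\mathcal B}^{-1/2}$ has the eigenvalue $1+\phi(u-1)$, and its remaining eigenvalues equal 1. Hence $\mathcal C$ is positive definite and $\det\mathcal C\ge\nu\det\tilde{\mathcal B}$. The three lemmas remain valid, with a factor $\nu$ in the determinant bound and an added constant $-\ln\nu$ in (3.2).

Let $\delta_k=\min\{1,1-\phi_k\}$, so that $\sqrt{d_k}=o(\delta_k)$. If $\|g_k\|\ge\epsilon$ for all large $k$, then (3.3) gives

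$$\|g_k\|^2-\phi_k\|w_k\|^2\ge\big(\delta_k-O(\sqrt{d_k})\big)\|g_k\|^2\ge\mu_k:=\delta_k\epsilon^2/2$$

for all large $k$. Since $d_k/\mu_k\to0$, (3.5) holds with $\mu_k$ in place of $\mu$. The rest of the proof is unchanged. ∎

## 5. Conclusion.

The convergence theorem of [9] follows from three facts about the predicted decrease:

$$d_k\to0,\qquad\langle s_k,y_k\rangle\ge(1-c_2)d_k,\qquad\|y_k\|^2=O(d_k).$$

With the update written in terms of the gradient, these facts and the Byrd–Nocedal potential handle all $\phi_k\in[0,1-\delta]$ at once. The proof does not use the continuity of $\mathcal T_{\mathrm S}$, the condition on the inverse transports [9, eq. (2.6)], or the upper bound $a_1$. Like the original theorem, it gives no rate of convergence.
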